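# One Spherical Embedding to Use All Hyperballs as Hyperplanes with Optimal Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse stereographic projection turns hyperballs into hyperspherical caps, which lets hyperplane algorithms work with balls. The guarantees of these algorithms depend on the margin, however, and four points suffice to make the margin of some ball arbitrarily small for every choice of the projection's parameters. We construct, for any $n$ Euclidean points, one spherical embedding in which every ball is exactly a cap. A point whose distance from the ball's boundary is at least $\varepsilon$ times the radius receives margin
$$\Omega\left(\min\left\{\frac{\varepsilon}{\sqrt{\log n}},\ \frac1{\log n}\right\}\right).$$
The embedding has no parameters, and the bound depends on neither the dimension nor the aspect ratio of the data. We prove that it is optimal up to a constant factor for $n^{-1/5}\le\varepsilon\le1/4$, already in four dimensions. The same embedding competes with every cap of every stereographic projection, with center and scale chosen in hindsight. We extend the result from datasets to arbitrary distributions, and show that ellipses force a polynomially small margin even in the plane.

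## 1 Introduction

Many methods in machine learning and similarity search are built on hyperplanes and unit vectors. Examples are the perceptron and the binary sketches of Charikar (2002) and Thordsen & Schubert (2023). Range queries and one-class models are instead expressed by balls. Thordsen & Schubert (2024) connect the two settings with explicit formulae for a *Cap-Ball-Duality* under inverse stereographic projection. Their projection needs a center and a scale, and they propose a heuristic for finding "all-purpose" values.

For a hyperplane algorithm it also matters how far the data stay from the hyperplane. This margin controls the number of perceptron updates and the length of a sketch. In that respect, no center and scale are all-purpose.

To see this, take the points $0,\delta,1,1+\delta$ on a line. Under any stereographic projection, embedded distances have the form $\|\hat x-\hat y\|=\lambda(x)\lambda(y)|x-y|$. Hence
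$$\|\hat0-\hat\delta\|\,\|\hat1-\widehat{1+\delta}\|=\delta^2\,\|\hat0-\hat1\|\,\|\hat\delta-\widehat{1+\delta}\|\le4\delta^2 .$$
One of the two close pairs therefore cannot be separated with margin above $\delta$. In the original space, that pair is separated by a ball with one point at its center and the other at twice its radius.

In this paper, we determine how much margin a Cap-Ball-Duality can retain. Suppose that only points at relative distance at least $\varepsilon$ from the boundary count toward the margin. We show that the best possible inverse margin for $n$ points is, in the worst case,
$$\Theta\left(\frac{\sqrt{\log n}}{\varepsilon}+\log n\right)$$
for every dimension $d\ge4$ and all $n^{-1/5}\le\varepsilon\le1/4$. One explicit embedding attains this for all $\varepsilon$ at once, and it puts even the points near the boundary on the correct side.

Optimal margins of embeddings into halfspaces were studied by Ben-David et al. (2002), who showed that most concept classes admit only very small ones. Forster et al. (2003) found the order $1/\log n$ for thresholds on a line, which is the closest earlier result and the source of our second term. For balls of a fixed radius with a gap, Bourneuf et al. (2025) and Ivanov et al. (2026) bound the VC dimension independently of $d$. Ashlagi et al. (2026) consider general metric spaces and show that learnability with a margin need not come from any linear embedding.

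For one fixed radius, a Gaussian kernel gives margin $\Omega(\varepsilon)$, so the difficulty lies in serving all radii together. Concatenating $K$ scales gives $\Omega(\varepsilon/\sqrt K)$. But a dataset can have about $n$ relevant scales, and margin $1/\sqrt n$ is already obtained by sending the points to orthonormal vectors. We know of no earlier polylogarithmic bound for all balls in arbitrary dimension.

Several of our tools are borrowed. Charging scales to the growth of local mass is the idea of measured descent (Krauthgamer et al., 2005). We also use heavy paths (Sleator & Tarjan, 1983) and the classical dyadic decomposition of intervals. Our lower bounds use a square function for spherical means in the manner of Stein (1976), and the Fourier method of discrepancy theory (Beck & Chen, 1987).

## 2 Multiscale Hyperspherical Embeddings

Let $X\subset\mathbb R^d$ consist of $n\ge2$ points. Let $\mathcal S_d$ be the unit sphere of $\mathbb R^{d+1}$ and $v=(0,\ldots,0,1)$. The stereographic embedding with center $c$ and scale $s>0$ is
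$$S_{c,s}(x)=2s\,\frac{[x-c,\ s]}{\|x-c\|^2+s^2}-v ,$$
where $[x-c,\ s]$ appends the coordinate $s$ to $x-c$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We put
$$\ell=\lceil\log_2n\rceil+1,\qquad\tau=\ell^{-1/2},\qquad m=\lceil\log_4\ell\rceil+2 .$$

For each scale $k\in\mathbb Z$, let $\rho_k=4^k$, and let $N_k(x)$ count the data points at distance at most $\rho_k$ from $x$. We use the kernel
$$\kappa_k(x,y)=\left(1+\frac{\|x-y\|^2}{\rho_k^2}\right)^{-1/2}=\int_0^\infty e^{-t\|x-y\|^2/\rho_k^2}\,\frac{e^{-t}}{\sqrt{\pi t}}\,dt. \tag{1}$$
As a mixture of Gaussian kernels it is positive semidefinite. So there are unit vectors $g_k(x)$, $x\in X$, with $\langle g_k(x),g_k(y)\rangle=\kappa_k(x,y)$. We add a symbol $\infty$, with $g_k(\infty)=0$ and $\kappa_k(\cdot,\infty)=0$.

Storing $g_k(x)$ at every scale would give an infinite norm. At most scales, though, $x$ lies in a tight cluster that dominates its surroundings. It is then enough to store the small difference between $x$ and a representative of that cluster.

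**Definition 1 (Quiet and Crowded Scales).** A point $x\in X$ is *quiet* at scale $k$ if $N_{k+j}(x)\le2^{j/3}N_k(x)$ for all integers $j\ge0$. It is *crowded* at scale $k$ if $N_{k+m}(x)\ge2^{1/3}N_k(x)$. A point may be both.

Two points $x,x'$ that are quiet at scale $k$ cannot have their distance in $(2\rho_k,4\rho_k]$. Otherwise their closed $\rho_k$-balls would be disjoint and lie within $5\rho_k$ of either point. Assuming $N_k(x)\le N_k(x')$, this would give $N_{k+2}(x)\ge2N_k(x)$, contradicting quietness. The quiet points therefore fall into *classes* of diameter at most $2\rho_k$, which are more than $4\rho_k$ apart.

We now build nested partitions of $X$ into *blocks*, each with a *representative*. For all sufficiently negative $k$, every point is quiet and forms its own class. At these scales the blocks are singletons that represent themselves. To pass from $k-1$ to $k$, we merge, for each class at scale $k$, all blocks that meet it. A merged block inherits the representative of one of its largest constituents. All other blocks are kept.

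By induction, blocks at scale $k$ have diameter at most $4\rho_k$. Indeed, an old block has diameter at most $\rho_k$, so it meets at most one class, and a merged block has diameter at most $\rho_k+2\rho_k+\rho_k$. Since the partitions are nested, we can number the points from $1$ to $n$ so that every block is an interval.

The representative of a block that contains a quiet point is called an *anchor*. Let $A_k$ be the set of anchors at scale $k$. Let $a_k(x)$ be the anchor of the block of $x$, or $\infty$ if that block has none. Finally, put
$$\delta_k(x)=\begin{cases}\|x-a_k(x)\|/\rho_k,&a_k(x)\ne\infty,\\1,&a_k(x)=\infty,\end{cases}\qquad\theta_k(x)=\delta_k(x)+\tau\,\mathbf 1[x\text{ is crowded at }k].$$

**Lemma 1 (Anchors).** *For all $x\in X$, $k\in\mathbb Z$ and $c\in\mathbb R^d$:*

*(a) $\sum_j\delta_j(x)\le9\ell$ and $\sum_j\theta_j(x)\le18\ell$.*

*(b) $\sum_{y\in A_k}\kappa_k(y,c)\le4$.*

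*(c) For all but at most one of the anchors $y\in A_k$ with $\|y-c\|\le\ell\rho_k$, we have $\theta_k\ge\tau$ on the entire block of $y$.*

*Proof.* The three statements follow by counting points in balls. The full proof is in the Appendix. ∎

Our feature vector $\Psi(x)=(G(x),T(x),U(x))$ has three orthogonal parts.

- **Differences.** $G(x)$ has one slot per scale, containing $G_k(x)=g_k(x)-g_k(a_k(x))$.
- **Intervals.** $T(x)$ has one coordinate per dyadic subinterval of $\{1,\ldots,2^{\ell-1}\}$. The coordinate is $1$ if the interval contains the number of $x$, and $0$ otherwise.
- **Levels.** $U(x)$ has one slot, a copy of $L^2(0,\infty)$, for each pair $(k,y)$ with $y\in A_k\cup\{\infty\}$. That slot contains $\mathbf 1_{[0,\theta_k(x)]}$ if $y\in\{a_k(x),\infty\}$, and $0$ otherwise.

From $2-2(1+t^2)^{-1/2}\le 2t^2/(2+t^2)\le\min\{t^2,t\}$ for $t\ge0$, we get
$$\|G_k(x)\|^2\le\min\{\delta_k(x)^2,\ \delta_k(x)\}. \tag{2}$$
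This also holds when $a_k(x)=\infty$. Lemma 1(a) now gives $\|\Psi(x)\|^2\le9\ell+\ell+36\ell<49\ell$.

We define $\Phi(x)$ by extending $\Psi(x)/(7\sqrt\ell)$ to unit length with one more nonnegative coordinate. These $n$ vectors span at most $n$ dimensions. We can thus regard $\Phi$ as a map $X\to\mathcal S_n\subset\mathbb R^{n+1}$ whose last coordinate is zero.

The construction uses only pairwise distances. For kernel methods, the inner products are available in closed form:
$$\begin{aligned}\langle\Psi(x),\Psi(y)\rangle={}&\sum_k\big(\kappa_k(x,y)-\kappa_k(x,a_k(y))-\kappa_k(a_k(x),y)+\kappa_k(a_k(x),a_k(y))\big)\\&+\#\{\text{dyadic intervals containing }x\text{ and }y\}\\&+\sum_k\big(1+\mathbf 1[a_k(x)=a_k(y)\ne\infty]\big)\min\{\theta_k(x),\theta_k(y)\}.\end{aligned}$$

## 3 Margins of Embedded Hyperspherical Caps and Hyperballs

We write $B(c,r)$ for the open ball, and $C(p,b)$ for the cap of unit vectors $z$ with $\langle z,p\rangle>b$.

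**Definition 2 (Margin at a Gap).** A point $x$ is *$\varepsilon$-inner* for $B(c,r)$ if $\|x-c\|\le(1-\varepsilon)r$, and *$\varepsilon$-outer* if $\|x-c\|\ge(1+\varepsilon)r$. A map $\varphi$ from $X$ to the unit sphere of a Hilbert space has *margin $\gamma$ at gap $\varepsilon$* if every ball admits a unit vector $p$ and a bias $b$ with
$$\langle\varphi(x),p\rangle-b\ \begin{cases}\ge\gamma&\text{for all $\varepsilon$-inner }x\in X,\\\le-\gamma&\text{for all $\varepsilon$-outer }x\in X.\end{cases} \tag{3}$$

We first show that $\Phi$ can stand in for all stereographic embeddings at once. Let $[u]_t=\max\{-t,\min\{u,t\}\}$ denote $u$ clipped at level $t$.

**Theorem 2 (All-Purpose Embedding).** *Let $c\in\mathbb R^d$, $s>0$, $p\in\mathcal S_d$ and $b\in[-1,1]$ be arbitrary, and put $f(x)=\langle S_{c,s}(x),p\rangle-b$. There are $p'\in\mathcal S_n$ and $b'\in(-1,1)$ such that*
$$\Big[280\sqrt\ell\,\big(\langle\Phi(x),p'\rangle-b'\big)\Big]_\tau=[f(x)]_\tau\qquad\text{for all }x\in X.$$
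*In particular, $\Phi(x)\in C(p',b')$ if and only if $S_{c,s}(x)\in C(p,b)$, and*
$$|\langle\Phi(x),p'\rangle-b'|\ge\frac1{280}\min\left\{\frac{|f(x)|}{\sqrt\ell},\ \frac1\ell\right\}.$$

*Proof.* The full proof is in the Appendix, and we describe its plan here. At the scale of $s$, the part $G$ recovers $f(x)-f(a_k(x))$. Supplying the remaining value $f(a_k(x))$ through $T$ would cost another factor $\sqrt\ell$. We therefore supply it only up to level $\tau$, and use $U$ to raise that level just enough to preserve the sign at every point. ∎

**Corollary 3 (Cap-Ball-Duality with Margin).** *For every ball $B(c,r)$ there is a cap $C(p',b')$ such that, for all $x\in X$,*
$$x\in B(c,r)\iff\Phi(x)\in C(p',b').$$
*For all $\varepsilon\in(0,1]$ simultaneously, this cap satisfies (3) with margin*
$$\gamma(n,\varepsilon)=\frac1{560}\min\left\{\frac\varepsilon{\sqrt\ell},\ \frac1\ell\right\}.$$

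*Proof.* Choose $s=r$, $p=v$ and $b=0$ in Theorem 2. Then
$$f(x)=\frac{r^2-\|x-c\|^2}{r^2+\|x-c\|^2}.$$
This is positive exactly on the ball. It is at least $\varepsilon/2$ on $\varepsilon$-inner points and at most $-\varepsilon/2$ on $\varepsilon$-outer points. ∎

Neither term of the minimum can be improved, even by an embedding that is designed for one $\varepsilon$ and ignores all points in the gap.

**Theorem 4 (Optimality).** *Let $n^{-1/5}\le\varepsilon\le1/4$. There is a set of at most $n$ points in $\mathbb R^4$ on which every map with margin $\gamma$ at gap $\varepsilon$ satisfies*
$$\gamma=O\left(\min\left\{\frac\varepsilon{\sqrt{\log n}},\ \frac1{\log n}\right\}\right).$$

*Proof.* The second term comes from a geometric sequence and the first from a grid. On the grid, the averages of the embedding over two nearby concentric spheres must differ by $2\gamma$ at each of $\Omega(\log n)$ scales. By Plancherel's theorem, the squares of these differences sum to only $O(\varepsilon^2)$ for an average center. The full proof is in the Appendix. ∎

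So far the embedding is defined on a given dataset. If a small fraction of exceptions is allowed, it can be defined on the whole space, and the dependence on $n$ disappears. This is a distribution-dependent margin bound of the kind considered by Kamath et al. (2020).

**Theorem 5 (Cap-Ball-Duality for Distributions).** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$, let $\varepsilon,\eta\in(0,1/4]$, and put $L=\log\frac1{\varepsilon\eta}$. There is a measurable map $\varphi$ from $\mathbb R^d$ to a unit sphere with the following property. Every ball admits $p$ and $b$ for which (3) holds outside a set of $\mu$-measure at most $\eta$, with*
$$\gamma=\Omega\left(\min\left\{\frac\varepsilon{\sqrt L},\ \frac1L\right\}\right).$$

*Proof.* A minimax argument shows that an obstruction for $\mu$ would persist on a sample of size $(\varepsilon\eta)^{-O(1)}$, where Corollary 3 excludes it. The full proof is in the Appendix. ∎

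For $\eta\le\varepsilon^6$ this bound is again optimal. To see this, take the uniform distribution on the set from Theorem 4 with $n=\lceil1/\eta\rceil-1$. Every point then has mass above $\eta$, so no exception is possible.

## 4 Margins of Embedded Hyperellipsoids

By tilting the direction of projection, Thordsen & Schubert (2024) also obtain a duality between caps and ellipsoids with one short axis. They conjecture that chained projections reach all ellipsoids. In both cases, the embedding depends on the shape of the ellipsoid. We have removed the dependence on center and scale at a logarithmic cost, and one may hope to remove the dependence on shape as well. This fails even in the plane and with a generous gap.

**Theorem 6 (Ellipses Force Small Margins).** *For every $n\ge2$ there is a set of at most $n$ points in $\mathbb R^2$ with the following property. Suppose that $\varphi$ maps it to the unit sphere of a Hilbert space. Suppose also that, for every ellipse $E$, a hyperplane separates with margin $\gamma$ the images of the points in $\frac12E$ from those of the points outside $2E$. Here ellipses are open and dilated about their centers. Then $\gamma=O(n^{-1/4})$.*

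*Proof.* We may assume that $n$ is large. Take the grid of spacing $\delta=1/(\lfloor\sqrt n\rfloor-1)\le1/27$ in $[0,1]^2$. For $z$ in the square, let $F(z)$ be the image under $\varphi$ of a nearest grid point. Put $F=0$ elsewhere. For $a,b\in[0,1/3]$, consider
$$E=\left\{z:\left(\frac{z_2-az_1-b}{4\delta}\right)^2+\left(\frac{z_1}4\right)^2<1\right\}.$$
Rounding to the grid changes $z_2-az_1$ by at most $\delta$. So for $t\in[0,1]$, the point $(t,at+b)$ is rounded into $\frac12E$, while $(t,at+b+9\delta)$ is rounded to a point outside $2E$. The line integrals $R(a,b)=\int F(t,at+b)\,dt$ thus satisfy
$$\|R(a,b)-R(a,b+9\delta)\|\ge2\gamma .$$

The Fourier transform of $R(a,\cdot)$ at $\zeta$ is $\hat F(-a\zeta,\zeta)$. Plancherel's theorem and the substitution $\xi=-a\zeta$ give
$$\frac{4\gamma^2}9\le\iint_{\mathbb R^2}\|R(a,b)-R(a,b+9\delta)\|^2\,db\,da=\iint_{\mathbb R^2}\frac{|1-e^{18\pi i\delta\zeta}|^2}{|\zeta|}\,\|\hat F(\xi,\zeta)\|^2\,d\xi\,d\zeta .$$
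Since $|1-e^{iu}|^2\le2|u|$ and $\int\|F\|^2=1$, the right side is at most $36\pi\delta$. Hence $\gamma\le9\sqrt{\pi\delta}$. ∎

The theorem concerns one embedding for all ellipses, so it does not decide the conjecture about chained projections.

## 5 Dimension Choice

The embedding $\Phi$ needs no center or scale, but it may use up to $n+1$ coordinates. Some growth with $n$ is unavoidable. Any two points can be made inner and outer for a ball, so margin $\gamma$ forces their images to be $2\gamma$ apart. In $\mathbb R^D$, a volume comparison then gives $n\le(1+1/\gamma)^D$.

Polylogarithmic dimension suffices once we fix $\varepsilon$ and give up exactness inside the gap. As in Narayanan & Nelson (2019), we preserve norms on a convex hull, which serves all balls with one random projection.

**Corollary 7 (Polylogarithmic Dimension).** *For every $\varepsilon\in(0,1]$, the set $X$ has an embedding with margin $\gamma(n,\varepsilon)/4$ at gap $\varepsilon$ into a sphere of dimension $O(\varepsilon^{-2}\log^2n+\log^3n)$.*

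*Proof.* Write $\gamma=\gamma(n,\varepsilon)$, and let $Z$ be the convex hull of $\pm\Phi(X)$. Let $M$ be a standard Gaussian matrix with $D$ rows, and $g$ a standard Gaussian vector. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{z\in Z}\Big|\|Mz\|-\sqrt D\,\|z\|\Big|=O\Big(\mathbb E\sup_{z\in Z}|\langle g,z\rangle|\Big).$$
The right side is $O(\sqrt{\log n})$. So for some $D=O(\gamma^{-2}\log n)$, a realization of $M/\sqrt D$ changes every norm on $Z$ by at most $\gamma/2$.

Fix a ball. Let $z$ and $z'$ lie in the convex hulls of its embedded inner and outer points, respectively. Then $(z-z')/2$ lies in $Z$ and has norm at least $\gamma$. The projected hulls are therefore at least $\gamma$ apart.

All projected points have norm at most $2$. We halve them and add a coordinate to restore unit length, which leaves margin $\gamma/4$. One further zero coordinate provides a normal vector for balls that have no inner or no outer points. ∎

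## 6 Relevance to Machine Learning

Corollary 3 transfers margin-based guarantees from hyperplanes to balls of unknown center and radius. Suppose that examples from a known pool $X$ are labeled by a ball and avoid its $\varepsilon$-gap. By the $O(\gamma^{-2})$ mistake bound of Novikoff (1962), the perceptron on $\Phi(X)$ makes $O(\varepsilon^{-2}\log n+\log^2n)$ mistakes. The embedding uses no labels, so it can be shared by any number of such tasks.

In similarity search, Euclidean range queries with *relative* error become Hamming range queries on one fixed set of short sketches. Following Charikar (2002), store the signs of $t$ Gaussian projections of each $\Phi(x)$, and sketch the vector $p'$ of a query ball in the same way. The expected fraction of differing bits is $\arccos\langle\Phi(x),p'\rangle/\pi$. For inner and outer points, this lies on the correct side of $\arccos(b')/\pi$ by at least $\gamma/\pi$, where $\gamma=\gamma(n,\varepsilon)$.

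By Hoeffding's inequality, a given query misclassifies any of these points with probability at most $ne^{-2t\gamma^2/\pi^2}$. So $O(\varepsilon^{-2}\log^2n+\log^3n)$ bits per point give failure probability $1/n$, whatever the radius and however uneven the density of the data.

Because Corollary 3 does not depend on $d$, it also holds for balls in kernel feature spaces. One dimension beyond the span of the data accommodates any center. The square root of the $\ell_1$ distance is a Hilbert space distance (Schoenberg, 1938), and taking the root turns a gap $\varepsilon$ into a gap of at least $\varepsilon/3$. The same order of margin therefore holds for $\ell_1$ balls and Hamming balls.

## 7 Conclusion

We have shown that one spherical embedding turns all balls of a dataset into caps with inverse margin $O(\sqrt{\log n}/\varepsilon+\log n)$, and that this order is optimal for $d\ge4$ and $n^{-1/5}\le\varepsilon\le1/4$. The embedding replaces the choice of a stereographic center and scale at a logarithmic cost. No comparable embedding exists for ellipses.

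We have not optimized the constants or evaluated the embedding experimentally. The sharp dependence on $\varepsilon$ remains open in dimensions two and three and for smaller gaps. Theorem 5 is an existence result, and it would be useful to construct its embedding efficiently from an unlabeled sample.

## References

- Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
- J. Beck and W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.
- R. Bourneuf, P. Charbit, and S. Thomassé. A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. *FOCS*, 2025.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning* 51, 2003.
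- G. Ivanov, A. Jung, and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.
- P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *GAFA* 15, 2005.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS* 26, 1983.
- E. M. Stein. Maximal functions: Spherical means. *PNAS* 73, 1976.
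- E. Thordsen and E. Schubert. An alternating optimization scheme for binary sketches for cosine similarity search. *SISAP*, 2023.
- E. Thordsen and E. Schubert. Explicit formulae to interchangeably use hyperplanes and hyperballs using inversive geometry. arXiv:2405.18401, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### Proof of Lemma 1

**(a)** The sequence $\log_2N_k(x)$ is nondecreasing and lies in $[0,\log_2n]$. If $x$ is not quiet at $k$, this sequence grows by more than $j/3$ between $k$ and $k+j$, for some $j\ge1$. Any finite set of such scales can be covered by disjoint intervals $[k,k+j)$ of this kind, by always starting at the smallest uncovered scale. So $x$ fails to be quiet at no more than $3\log_2n$ scales. These include all scales with $a_k(x)=\infty$.

The representative of the block of $x$ is initially $x$ itself. Whenever it changes, the block at least doubles in size, so it changes at most $\log_2n$ times. A representative acquired at scale $k'$ is within $4\rho_{k'}$ of $x$. It thus contributes at most $\sum_{k\ge k'}4\rho_{k'}/\rho_k=16/3$ to $\sum_k\delta_k(x)$. Altogether,
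$$\sum_k\delta_k(x)\le\left(3+\tfrac{16}3\right)\log_2n\le9\ell .$$

By telescoping, $\sum_k\log_2\big(N_{k+m}(x)/N_k(x)\big)=m\log_2n$. Hence $x$ is crowded at no more than $3m\log_2n$ scales. Since $m\le\log_4\ell+3\le3\sqrt\ell$, these scales add at most $9\ell$ to $\sum_k\theta_k(x)$.

**(b)** For each $y\in A_k$, fix a quiet point $z_y$ in its block, so that $\|z_y-y\|\le4\rho_k$. These points lie in different classes. Their closed $\rho_k$-balls are therefore disjoint.

Let $j\ge0$, and consider the anchors within $4^j\rho_k$ of $c$. If there are any, let $y_0$ minimize $N_k(z_y)$ among them. All of the corresponding disjoint balls lie within distance $(2\cdot4^j+9)\rho_k\le\rho_{k+j+2}$ of $z_{y_0}$. The number of these anchors is thus at most
$$N_{k+j+2}(z_{y_0})/N_k(z_{y_0})\le2^{(j+2)/3}.$$
For $j=0$ this means at most one anchor. An anchor at distance more than $4^{j-1}\rho_k$ from $c$ has $\kappa_k(y,c)\le4^{1-j}$. Consequently,
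$$\sum_{y\in A_k}\kappa_k(y,c)\le1+\sum_{j\ge1}2^{(j+2)/3}\,4^{1-j}=1+\frac2{1-2^{1/3}/4}<4 .$$

**(c)** Among the anchors within $\ell\rho_k$ of $c$, let $y^*$ maximize $N_k(z_y)$. Let $y$ be any other such anchor, and let $x$ lie in its block. As $\|x-z_y\|\le4\rho_k$, we have
$$N_k(x)\le N_{k+2}(z_y)\le2^{2/3}N_k(z_y).$$
The disjoint $\rho_k$-balls around $z_y$ and $z_{y^*}$ both lie within distance $(2\ell+9)\rho_k\le16\ell\rho_k\le\rho_{k+m}$ of $x$. Hence
$$N_{k+m}(x)\ge2N_k(z_y)\ge2^{1/3}N_k(x).$$
So $x$ is crowded at $k$, and $\theta_k(x)\ge\tau$. ∎

### Proof of Theorem 2

Choose $k$ with $\rho_k\le s<4\rho_k$. Put $f(\infty)=-\langle v,p\rangle-b$, so that $|f(\infty)|\le2$, and let
$$\Delta(x)=f(x)-f(\infty)=\langle S_{c,s}(x)+v,\ p\rangle .$$
Then $|\Delta(x)|\le2s/\sqrt{s^2+\|x-c\|^2}\le8\kappa_k(x,c)$. Lemma 1(b) gives
$$\sum_{y\in A_k}|\Delta(y)|\le32. \tag{4}$$

**One scale.** We claim that some $w$ with $\|w\|\le6$ satisfies $\Delta(x)=\langle w,g_k(x)\rangle$ for all $x\in X$. For this step we translate and rescale so that $c=0$, $\rho_k=1$ and $1\le s<4$. Writing $p=(u,p_{d+1})$, we have
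$$\Delta(x)=\int_0^\infty2se^{-ts^2}\big(\langle x,u\rangle+sp_{d+1}\big)e^{-t\|x\|^2}\,dt .$$
For real coefficients $\alpha_x$, let $Q(t)=\sum_{x,y}\alpha_x\alpha_ye^{-t\|x-y\|^2}$. Every term in the power series of $e^{2t\langle x,y\rangle}$ is a positive semidefinite kernel. Keeping only the first two terms gives
$$Q(t)\ge\Big(\sum_x\alpha_xe^{-t\|x\|^2}\Big)^2+2t\,\Big\|\sum_x\alpha_xe^{-t\|x\|^2}x\Big\|^2 .$$
We apply the Cauchy–Schwarz inequality twice and use (1):
$$\begin{aligned}\Big|\sum_x\alpha_x\Delta(x)\Big|^2&\le\left(\int_0^\infty2se^{-ts^2}\sqrt{\frac{\|u\|^2}{2t}+s^2p_{d+1}^2}\ \sqrt{Q(t)}\,dt\right)^2\\&\le\Big\|\sum_x\alpha_xg_k(x)\Big\|^2\int_0^\infty4s^2e^{t-2ts^2}\sqrt{\pi t}\left(\frac{\|u\|^2}{2t}+s^2p_{d+1}^2\right)dt .\end{aligned}$$
Since $e^{t-2ts^2}\le e^{-ts^2}$, the last integral is at most $2\pi s(\|u\|^2+p_{d+1}^2)=2\pi s<36$. So $g_k(x)\mapsto\Delta(x)$ extends to a linear functional of norm at most $6$, which proves the claim. Together with (2), it yields
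$$f(x)-f(a_k(x))=\langle w,G_k(x)\rangle,\qquad|f(x)-f(a_k(x))|\le6\theta_k(x). \tag{5}$$

**Clipping the anchor value.** Define
$$h(x)=f(x)-f(a_k(x))+[f(a_k(x))]_{\tau+6\theta_k(x)} .$$
If $|f(a_k(x))|\le\tau+6\theta_k(x)$, then $h(x)=f(x)$. If $f(a_k(x))>\tau+6\theta_k(x)$, then (5) shows that both $f(x)$ and $h(x)$ are at least $\tau$. The negative case is symmetric. Hence
$$[h(x)]_\tau=[f(x)]_\tau\qquad\text{for all }x\in X. \tag{6}$$

**Writing $h$ as an affine function of $\Psi$.** For real $z$, define $q_z\in L^2(0,\infty)$ by
$$q_z(t)=6\operatorname{sgn}(z)\,\mathbf 1[\tau+6t<|z|].$$
Then
$$[z]_{\tau+6\theta}=[z]_\tau+\langle q_z,\mathbf 1_{[0,\theta]}\rangle,\qquad\|q_z-q_{z'}\|_2^2\le12|z-z'|. \tag{7}$$
The inequality follows from $\|q_z-q_{z'}\|_1\le|z-z'|$ and $\|q_z-q_{z'}\|_\infty\le12$.

The block of an anchor $y\in A_k$ is an interval, and hence a disjoint union of at most $2\ell$ dyadic intervals. Let $t_y$ be the sum of their coordinate vectors. Then $\langle t_y,T(x)\rangle=\mathbf 1[a_k(x)=y]$ and $\|t_y\|^2\le2\ell$. The $t_y$ are mutually orthogonal, because the blocks are disjoint.

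Put $\beta_y=[f(y)]_\tau-[f(\infty)]_\tau$, so that $|\beta_y|\le\min\{2\tau,|\Delta(y)|\}$. Let $A'$ consist of the anchors within $\ell\rho_k$ of $c$, with the possible exception from Lemma 1(c) removed. We define a vector $W$ as follows.

- Its $G$-slot at scale $k$ is $w$.
- Its $T$-part is $\sum_{y\in A_k\setminus A'}\beta_yt_y$.
- Its $U$-slot $(k,\infty)$ is $q_{f(\infty)}$.
- For $y\in A_k$, its $U$-slot $(k,y)$ is $q_{f(y)}-q_{f(\infty)}+\mathbf 1[y\in A']\,(\beta_y/\tau)\,\mathbf 1_{[0,\tau]}$.

All other slots are zero. We claim that
$$h(x)=\langle W,\Psi(x)\rangle+[f(\infty)]_\tau. \tag{8}$$
If $a_k(x)=\infty$, only the $G$-slot and the slot $(k,\infty)$ contribute, and (8) follows from (5) and (7).

If $a_k(x)=y\in A_k$, the $q$-terms add up to $\langle q_{f(y)},\mathbf 1_{[0,\theta_k(x)]}\rangle$. In addition, $\beta_y$ is contributed exactly once. For $y\notin A'$ it comes from the $T$-part. For $y\in A'$ it comes from the slot $(k,y)$, since then $\theta_k(x)\ge\tau$. As $\beta_y+[f(\infty)]_\tau=[f(y)]_\tau$, equations (5) and (7) again give (8).

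**The norm of $W$.** All anchors outside $A'$, except at most one, are farther than $\ell\rho_k$ from $c$ and so have $|\Delta(y)|\le8/\ell$. By (4), the squared norm of the $T$-part is at most
$$2\ell\left(4\tau^2+\frac8\ell\cdot32\right)=520 .$$
By (7) with $z'=0$, the slot $(k,\infty)$ has squared norm at most $24$. The slot $(k,y)$ has squared norm at most
$$24|\Delta(y)|+2\beta_y^2/\tau\le28|\Delta(y)|,$$
and by (4) these sum to at most $896$. Therefore
$$\|W\|^2\le36+520+24+896<40^2 .$$

Project $(W/40,\,0)$ onto the span of $\Phi(X)$. Extend the result to a unit vector $p'$ using the last coordinate of $\mathbb R^{n+1}$, on which $\Phi$ vanishes. With $b'=-[f(\infty)]_\tau/(280\sqrt\ell)$, equation (8) becomes
$$280\sqrt\ell\,\big(\langle\Phi(x),p'\rangle-b'\big)=h(x).$$
The theorem now follows from (6). ∎

### Proof of Theorem 4

On any two points the margin is at most $1$, so we may assume that $n$ is large. We give one set for each term of the minimum. The set belonging to the smaller term proves the theorem.

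**The term $1/\log n$.** This is the threshold bound of Forster et al. (2003), and we include a short proof. Take the points $4^1,\ldots,4^n$ on a line. Let $\varphi_i$ be the image of $4^i$, and put $\varphi_i=0$ for all other integers $i$. With $H=\lfloor n/3\rfloor$, define
$$u_j=\sum_{h=1}^H\frac{\varphi_{j-h}-\varphi_{j+h}}h .$$
For the ball $B(0,2\cdot4^j)$, the points with $i\le j$ are $\varepsilon$-inner and the others are $\varepsilon$-outer. Taking the inner product with the normal vector of this ball gives $\|u_j\|\ge2\gamma\ln H$ whenever $H<j\le n-H$. There are at least $n/3$ such $j$.

The sums $\sum_{h\le H}\sin(ht)/h$ are bounded uniformly in $H$ and $t$. Parseval's identity thus gives
$$\sum_j\|u_j\|^2=O\Big(\sum_i\|\varphi_i\|^2\Big)=O(n).$$
Hence $\gamma=O(1/\log n)$.

**The term $\varepsilon/\sqrt{\log n}$.** Let $R=\varepsilon(\lfloor n^{1/4}\rfloor-1)\ge n^{1/20}/2$, and take the grid of spacing $\varepsilon$ in $[0,R]^4$. Every point $z$ of the cube is within $\varepsilon$ of the grid. Let $F(z)$ be the image of a nearest grid point, and put $F=0$ outside the cube. Write $M_tF(c)$ for the average of $F$ over the sphere with center $c$ and radius $t$.

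Let $c\in[R/4,3R/4]^4$ and $r=2^j$ with $1\le r\le R/6$. There are $K=\Omega(\log n)$ such radii. The spheres of radii $(1\pm2\varepsilon)r$ around $c$ lie in the cube. Since $r\ge1$, points of the smaller sphere are rounded to $\varepsilon$-inner points of $B(c,r)$, and points of the larger sphere to $\varepsilon$-outer points. Averaging (3) over the two spheres gives $\|D_jF(c)\|\ge2\gamma$, where
$$D_j=M_{(1-2\varepsilon)2^j}-M_{(1+2\varepsilon)2^j}.$$
It follows that
$$\sum_{j\in\mathbb Z}\int\|D_jF(c)\|^2\,dc\ge4\gamma^2K\,(R/2)^4. \tag{9}$$

In $\mathbb R^4$, the operator $M_t$ multiplies $e^{i\langle\xi,\cdot\rangle}$ by $\psi(t\|\xi\|)$, where $\psi(t)=2J_1(t)/t$ and $J_\nu$ is the Bessel function. We use the standard facts
$$t\psi'(t)=-2J_2(t),\qquad|J_2(t)|=O\big(\min\{t^2,t^{-1/2}\}\big).$$
Integrating $\psi'$ over $[(1-2\varepsilon)t,(1+2\varepsilon)t]\subseteq[t/2,3t/2]$ yields
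$$|\psi((1-2\varepsilon)t)-\psi((1+2\varepsilon)t)|=O\big(\varepsilon\min\{t^2,t^{-1/2}\}\big).$$
The squares of these bounds at $t=2^j\|\xi\|$ form two geometric series, with sum $O(\varepsilon^2)$ uniformly in $\xi$. By Plancherel's theorem, applied to each coordinate of $F$, the left side of (9) is
$$O\Big(\varepsilon^2\int\|F\|^2\Big)=O(\varepsilon^2R^4).$$
Hence $\gamma=O(\varepsilon/\sqrt K)=O(\varepsilon/\sqrt{\log n})$. ∎

### Proof of Theorem 5

**A sampling estimate.** Let $a,a_1,\ldots,a_n$ be independent, identically distributed vectors of norm at most $1$. We claim that
$$\mathbb E\sup_{\|W\|_F\le1}\Big(\frac1n\sum_i\|Wa_i\|-\mathbb E_a\|Wa\|\Big)\le\frac3{\sqrt n}, \tag{10}$$
where $\|\cdot\|_F$ is the Frobenius norm. Put
$$Z=\sup_{\|u\|\le1}\Big(\frac1n\sum_i|\langle u,a_i\rangle|-\mathbb E_a|\langle u,a\rangle|\Big)\ge0 .$$
We symmetrize with random signs $\xi_i$ and remove the absolute values by the contraction principle (Ledoux & Talagrand, 1991, Chapter 4). This gives
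$$\mathbb EZ\le\frac2n\,\mathbb E\sup_{\|u\|\le1}\sum_i\xi_i|\langle u,a_i\rangle|\le\frac2n\,\mathbb E\Big\|\sum_i\xi_ia_i\Big\|\le\frac2{\sqrt n}.$$
For a standard Gaussian vector $g$, we have $\|Wa\|=\sqrt{\pi/2}\ \mathbb E_g|\langle W^Tg,a\rangle|$ and $\mathbb E_g\|W^Tg\|\le\|W\|_F$. So the supremum in (10) is at most $\sqrt{\pi/2}\,Z$, which proves the claim.

**Finite support.** Suppose first that $\mu$ has finite support. Each ball labels the support by $+1$ on $\varepsilon$-inner points, $-1$ on $\varepsilon$-outer points and $0$ elsewhere. Only finitely many labelings $\sigma_j$ occur. Let $n$ be a sample size to be chosen below, and put $\gamma_0=\gamma(n,\varepsilon)/2$.

Consider the following game. The minimizing player chooses a matrix $F(x,j)=\langle\varphi_x,w_j\rangle$, where all vectors have norm at most $1$. The maximizing player chooses a probability vector $\nu$ and weights $0\le\Lambda(x,j)\le\nu_j$. The payoff is
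$$\mathbb E_{x\sim\mu}\sum_j\Lambda(x,j)\big(\gamma_0|\sigma_j(x)|-\sigma_j(x)F(x,j)\big).$$
The matrices $F$ are the off-diagonal blocks of positive semidefinite matrices with diagonal at most $1$. So both strategy sets are compact and convex. The payoff is affine in each strategy, and the minimax theorem applies.

Fix $\nu$ and $\Lambda$, and omit indices with $\nu_j=0$. Put
$$\alpha(x)=\sum_j\Lambda(x,j)|\sigma_j(x)|,\qquad a_x=\big(\Lambda(x,j)\sigma_j(x)/\sqrt{\nu_j}\big)_j .$$
Then $\|a_x\|\le1$. Given vectors $w_j$, let $W$ have the columns $\sqrt{\nu_j}\,w_j$, so that $\|W\|_F\le1$. The best choice of the $\varphi_x$ then has payoff $\gamma_0\,\mathbb E\alpha(x)-\mathbb E\|Wa_x\|$.

Draw $x_1,\ldots,x_n$ independently from $\mu$. Apply Corollary 3 to this sample, adding arbitrary points if there are repetitions. Absorb the biases by using the vectors $(\Phi(x_i),1)/\sqrt2$ and $w_j=(p'_j,-b'_j)/\sqrt2$. These have margin $\gamma_0$, so $\|Wa_{x_i}\|\ge\gamma_0\alpha(x_i)$ for every $i$. Averaging over $i$ and over the sample, (10) shows that some $W$ achieves payoff at most $3/\sqrt n$.

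By the minimax theorem, a single $F$ achieves this payoff against all $\nu$ and $\Lambda$. In particular,
$$\mathbb E_{x\sim\mu}\max\{0,\ \gamma_0|\sigma_j(x)|-\sigma_j(x)F(x,j)\}\le3/\sqrt n\qquad\text{for every }j .$$
By Markov's inequality, the points with $\sigma_j(x)\ne0$ and $\sigma_j(x)F(x,j)<\gamma_0/2$ have measure at most
$$\frac6{\gamma_0\sqrt n}=O\left(\frac{\log n}{\varepsilon\sqrt n}\right).$$
This is at most $\eta$ for some $n=(\varepsilon\eta)^{-O(1)}$, and then $\log n=O(L)$. Finally, we extend the $\varphi_x$ and the $w_j$ to unit length in two separate new coordinates. This proves the theorem for finite support, with margin $\gamma_0/2$ and bias zero.

**General measures.** Let $A$ be the finite set of atoms of mass at least $\eta/4$. There is $r_0>0$ such that $\mu(B(c,3r_0)\setminus A)\le\eta/4$ for all $c$. Otherwise there would be violating balls with radii tending to zero. Their centers would be bounded, and any limit point would be an atom outside $A$ of mass at least $\eta/4$.

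Choose a bounded Borel set $Y$ with $\mu(Y)\ge1-\eta/4$. Choose a measurable map $q:\mathbb R^d\to\mathbb R^d$ with finite range that fixes $A$ and moves each point of $Y$ by at most $\varepsilon r_0/2$. Apply the finite case to the image of $\mu$ under $q$, with parameters $\varepsilon/2$ and $\eta/2$, and compose the resulting map with $q$.

For a ball $B(c,r)$ with $r\ge r_0$, the map $q$ sends $\varepsilon$-inner and $\varepsilon$-outer points of $Y$ to $\varepsilon/2$-inner and $\varepsilon/2$-outer points, respectively. For $r<r_0$, the same holds for all points of $Y$ except possibly those in $B(c,3r_0)\setminus A$. The exceptional set therefore has measure at most $\eta/4+\eta/4+\eta/2=\eta$. ∎
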